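# Spatial Induction Scans: Universal Prediction of Multidimensional Arrays in an Adaptive Order

Claude

*Autonomous unpublished manuscript*

## Abstract

One algorithm can predict every individual sequence asymptotically as well as any finite-state machine, provided that the order of the symbols is given. A multidimensional array has no given order. A machine can choose its next cell from what it has read, and its loss depends on its route. For individual arrays, the guarantee of Cohen, Merhav and Weissman (2007) leaves a constant gap to the best finite-state machine, about 0.16 errors per cell for binary data. We close this gap with *spatial induction scans*, which use a gather-and-match computation to estimate the state in which a competing machine would reach a cell. The resulting algorithm has expected regret $O(\log\log n/\sqrt{\log n})$ per cell against every finite-state machine, on every array of $n$ cells, in any dimension and for any bounded loss. We also show that the learner's order must depend on the data: for stationary binary fields, the supremum of the advantage of adaptive over fixed scans is exactly $\frac12\log_2\frac54$. Without a bound on the competitors' memory, vanishing regret is impossible even for binary arrays.

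## 1 Introduction

The *universal predictor* of Feder, Merhav and Gutman (1992) is a basic result of online learning. On every binary sequence, it asymptotically errs no more often than the best finite-state machine chosen in hindsight. The result assumes that the learner and its competitors read the symbols in the same order.

For images and other arrays, the order is part of the problem. Lempel and Ziv (1986) showed that the Peano–Hilbert order suffices for universal compression. Prediction error, unlike entropy, changes with the order. Merhav and Weissman (2003) therefore studied joint scanning and prediction, or *scandiction*.

Cohen, Merhav and Weissman (2007) constructed a universal scandictor for stationary random fields. For individual binary images, they showed that the Peano–Hilbert scan is within a constant of every finite-state scan. Their work leaves open the multidimensional counterpart of the 1992 theorem. Can one algorithm match every finite-state scandictor on every individual array? Must its route depend on the data?

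We answer both questions affirmatively. Our construction loosely resembles the spatial induction head of Kazemian, Xu, Thickstun and Dean (2026). It *gathers* cells that serialization has scattered, with a width independent of the volume of the grid. It then *matches* precedents and normalizes their counts together with a fixed prior mass. We use such a prior mass in estimating a different unknown: the state in which a competitor would arrive at a cell. The resulting weights let the learner join a competitor's route in the middle.

**Contributions.**

- **Gather and match:** We define weights on a machine's states that can be computed from a few scattered cells (Definition 4, Lemma 5).
- **Universal scanning:** We turn these weights into a scan with vanishing regret against all finite-state scandictors (Theorem 8, Corollary 9), also under noise (Corollary 10).
- **Value of adaptivity:** We determine how much adaptive scans can gain over the best fixed scan of a stationary binary field (Theorem 11).
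- **Role of memory:** We give two binary scandictors with unbounded memory against which every learner has constant regret (Theorem 12).

## 2 Related work

**Scanning and prediction.** The closest work is Cohen, Merhav and Weissman (2007). Their exponential-weights algorithm competes with scandictors that are restarted on each block of the array. This suffices for stationary fields, but on an individual array a restart can change a machine's entire route. They also show that competing with two arbitrary scandictors is impossible for real-valued data. Cohen, Weissman and Merhav (2008) treat noisy arrays. To our knowledge, no previous algorithm has vanishing regret against uninterrupted, data-dependent finite-state scans.

**Serialization in learned models.** Kazemian et al. (2026) fix the order and construct a transformer that recovers spatial neighborhoods. We borrow the prior mass in their smoothed count, although our proofs do not invoke their theorems. Kim et al. (2025) study adaptive orders in masked diffusion models.

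**Online and local algorithms.** Our potential function comes from exponential weights and weight sharing (Littlestone and Warmuth, 1994; Herbster and Warmuth, 1998). Choosing a random scale follows Drucker (2013) and Qiao and Valiant (2019). Giving each cell to the first random sample that covers it follows Kleinberg and Tardos (2002). Estimating a global objective by local simulation follows Parnas and Ron (2007). Our lower bounds use the collision argument of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989) and soft covering (Wyner, 1975; Cuff, 2016).

## 3 The task and the scanning problem

We define the task (§3.1), the competitors (§3.2), and the obstacle created by a data-dependent order (§3.3). Logarithms are natural unless a base is shown.

### 3.1 Scandiction

Fix a set $\mathcal G$ of $n\ge3$ cells, an alphabet $\mathcal S$ of finite size $V\ge2$, a set $\mathcal D$ of predictions, and a loss $\lambda:\mathcal D\times\mathcal S\to[0,1]$. An arbitrary array $x\in\mathcal S^{\mathcal G}$ is fixed in advance.

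**Definition 1 (Scandictor).** In each of $n$ rounds, a *scandictor* chooses an unread cell $z$ and a prediction $\hat x$, using its earlier observations and private randomness. It then reads $x_z$ and pays $\lambda(\hat x,x_z)$. Its loss $L(x)$ is the average payment. Its scan is *fixed* if the order of the cells is independent of the data.

### 3.2 The competitors

**Definition 2 (Machine).** A *machine of width $w$* has nodes $u=(z,s)\in\mathcal G\times\{1,\dots,w\}$, one of which is its start. Each node has a prediction $F(u)$ and, for each symbol $y$, a successor $\mathrm{next}(u,y)$, which is a node or "halt". On the array $x$, the node $u=(z,s)$ costs
$$c(u)=\lambda(F(u),x_z)$$
and is followed by $\mathrm{next}(u,x_z)$.

A machine $A$ *scans* $x$ if the first $n$ nodes of its run exist and lie in distinct cells. In that case $L_A(x)$ is their average cost. Otherwise $L_A(x)=\infty$.

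*Example.* A *finite-state scandictor* on a $d$-dimensional box starts at a fixed position in a fixed state. Its state determines its prediction. Its state and the symbol it reads determine its next state and displacement. Positions outside the box carry a boundary symbol.

An excursion outside the box reads no data, so it can be contracted to one transition, or to a halt if it never returns. A finite-state scandictor with $w$ states is therefore a machine of width $w$. Definition 2 also allows arbitrarily long jumps and rules that vary from cell to cell.

### 3.3 Hidden states and precedents

The learner cannot run its competitors side by side, because following one uses up cells that another would reach later. Nor can it directly evaluate a machine at a random cell, because the state on arrival may depend on the whole preceding run. A guessed state starts a false run, which may use up cells that the true run would have predicted well.

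We therefore keep track of all short runs that could arrive at a cell.

**Definition 3 (Precedent).** A node $u$ is a *$t$-precedent* of $v$, written $u\to_t v$, if the run from $u$ on $x$ reaches $v$ after exactly $t\ge0$ steps and these $t+1$ nodes lie in distinct cells.

For each $t$, a node is a $t$-precedent of at most one node.

## 4 Spatial Induction Scans: Construction and Universality

Set
$$B=4Vw\lceil\log n\rceil^2,\qquad K=\Big\lfloor\frac{\log n}{8\log B}\Big\rfloor .$$
We assume $K\ge10+\log w$, since otherwise Theorem 8 is trivial. Set also
$$\eta=\sqrt{\frac{10+\log w}{K}}\le1,\qquad \alpha=\frac1{wK}.$$
There are $K$ levels. Level $k\in\{0,\dots,K-1\}$ has a *length* $\ell_k=B^k$ and an independent random *delay* $t_k$, uniform on $\{0,\dots,\ell_k-1\}$.

### 4.1 The gather and the match

Fix a machine of width $w$.

**Definition 4 (Induction weights).** Let $\pi_0(z,s)=1/w$. The distribution $\pi_{k+1}(z,\cdot)$ is computed in two stages.

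1. *The gather.* Find all $t_k$-precedents of the nodes at $z$, and compute their weights $\pi_k$.
2. *The match.* Group the precedents by their state on arrival, using the weighted counts $N_{k,t}(v)=\sum_{u\to_t v}\pi_k(u)$. Put

$$\pi_{k+1}(z,s)=\frac{N_{k,t_k}(z,s)\,e^{-\eta c(z,s)}+\alpha}{\sum_{s'}N_{k,t_k}(z,s')\,e^{-\eta c(z,s')}+w\alpha}.\tag{1}$$

This has the form of the smoothed count of a spatial induction head, with each count discounted by its loss. The constant $\alpha$ plays the part of the prior token.

Define the *mass*, *cost* and *score* of a cell by
$$m_k(z)=\frac1{\ell_k}\sum_{t<\ell_k}\sum_sN_{k,t}(z,s),\qquad y_k(z)=\frac1{\ell_k}\sum_{t<\ell_k}\sum_sN_{k,t}(z,s)\,c(z,s),$$
$$\sigma_k(z)=\frac{y_k(z)+1/K}{m_k(z)+1/K}\in[0,1].$$
Let $\bar\sigma_k$ be the average score over all cells.

**Lemma 5 (Cost of the gather).** For every array and all delays, on average over $z\in\mathcal G$, one can compute $\pi_k(z,\cdot)$ with at most $\ell_k/(2K^2)$ reads and $\sigma_k(z)$ with at most $n^{1/4}$ reads.

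Neither bound depends on the dimension or on the distances between the gathered cells.

### 4.2 From weights to a scan

The *spatial induction scan at level $k$* launches $R=\lceil Kn/\ell_k\rceil$ independent *walkers*, one after another. Each does the following.

1. Draw a uniform cell $z$, compute $\pi_k(z,\cdot)$, and draw a state $s$ from it.
2. Follow the machine from $(z,s)$ for $\ell_k$ nodes. Stop early if the machine halts or is about to enter a cell that this same walker has visited.

At an unread cell, a walker uses the machine's prediction. At a cell that has already been read, it uses the stored symbol. The scan ends by reading all remaining cells. Reads made during a gather or at the end use arbitrary predictions.

**Proposition 6 (The scan attains its score).** For every array and all delays, the scan at level $k$ has expected total loss at most $n(\bar\sigma_k+1/K)$. If some cells were read beforehand, the same bound holds for its loss on the others.

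**Proposition 7 (The score tracks the machine).** If $A$ scans $x$, then
$$\frac1K\sum_{k<K}\mathbb E\,\bar\sigma_k\le L_A(x)+3\eta.$$

*Proof sketch.* The first walker to reach $z$ has expected cost $y_k(z)/m_k(z)$, and the prior mass accounts for the chance that no walker comes. This gives Proposition 6.

For Proposition 7, follow the average log-weight of the true run. Passing weights forward merely shifts them along that run. The run visits every cell once, so it collects every denominator of (1) once. A level whose score is well above $L_A(x)$ has small denominators, and so raises the log-weight. The net increase over all levels is at most $\log w$.

### 4.3 Universal prediction

**Theorem 8 (End-to-end regret).** Let $\mathcal M$ be a nonempty family of at most $n^{1/4}$ machines of width at most $w$. There is a randomized scandictor such that, for every array $x$,
$$\mathbb E L(x)\le\min_{A\in\mathcal M}L_A(x)+C\sqrt{\frac{\log(2w)\,\log(Vw\log n)}{\log n}},$$
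where $C$ is an absolute constant.

The algorithm draws a uniform level and estimates each machine's average score from a small sample of cells. It then runs the spatial induction scan of the machine with the lowest estimate.

**Corollary 9 (Finite-state universality).** Fix $d$, $\mathcal S$, a countable $\mathcal D$ and $\lambda$. There is one algorithm such that, for every finite-state scandictor $A$, all sufficiently large $n$, and every array $x$ on a $d$-dimensional box of $n$ cells,
$$\mathbb E L(x)\le L_A(x)+C_V\frac{\log\log n}{\sqrt{\log n}}.$$
The constant depends only on $V$, and the threshold for $n$ does not depend on $x$.

*Proof.* Enumerate the finite-state scandictors. Apply Theorem 8 to those among the first $\lfloor n^{1/4}\rfloor$ that have at most $\log n$ states. ∎

For uncountable $\mathcal D$, vanishing regret follows by passing to a countable dense subset of the loss vectors $\lambda(\hat x,\cdot)\in[0,1]^V$.

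**Corollary 10 (Noisy arrays).** Suppose $x$ is observed through a known memoryless channel $\Pi$ with $V$ outputs and linearly independent rows. After reading the output at $z$, the learner and the machines estimate $x_z$ and are charged against $x_z$. If the machines scan every output array, then Theorem 8 holds for expected losses, with $C$ depending on $\Pi$.

## 5 Limits of fixed scans and unbounded competitors

In this section arrays and predictions are binary, and the loss counts errors. Let $h$ be the binary entropy in bits, and let
$$\gamma=\max_p\Big(\frac{h(p)}2-p\Big)=\frac12\log_2\frac54\approx0.161,$$
attained at $p=1/5$.

**Theorem 11 (Value of adaptivity).** For every $d\ge1$, $p\in(0,\frac12)$ and $\varepsilon>0$, there are a stationary ergodic field $X$ on $\mathbb Z^d$ and a finite set $\mathcal M$ of finite-state scandictors such that, on all sufficiently large cubes:

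1. $\min_{A\in\mathcal M}L_A(X)\le p+\varepsilon$ for every realization.
2. Every scandictor with a fixed scan has $\mathbb EL(X)\ge h(p)/2-\varepsilon$, even if it knows the law of $X$.

By Corollary 9, a single adaptive scandictor asymptotically attains the first bound. Adaptive scans can therefore beat all fixed scans by any amount below $\gamma$. In particular, no fixed scan is universal.

The gap cannot exceed $\gamma$, by the entropy bound of Cohen, Merhav and Weissman (2007). Indeed, let $\rho$ be the entropy per cell of the array. The chain rule, Fano's inequality and concavity give $\rho\le h(\mathbb EL)$ for every scandictor. Since $\min(q,1-q)\le h(q)/2$, any fixed scan with its Bayes predictor has expected loss at most $\rho/2\le\mathbb EL+\gamma$.

**Theorem 12 (Unbounded memory).** For all large even $n$, there are two deterministic scandictors with losses $L_1,L_2$ such that every randomized scandictor satisfies
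$$\max_x\big[\mathbb EL(x)-\min\{L_1(x),L_2(x)\}\big]\ge0.04.$$

## 6 Conclusion

Finite-state universality survives when the order of prediction is part of the problem. Gathering and counting the possible precedents of a cell lets the learner evaluate a machine from few reads and then match its loss.

We do not know the optimal rate in Theorem 8. The theorem also does not cover competitors that return to cells they have already read.

## A Roadmap and conventions

Appendices B–D prove the results of Section 4. They use three consequences of the choice of parameters:
$$B^K\le n^{1/8},\qquad K\le\log n,\qquad B\ge4VwK^2.$$
Write $a=w\alpha=1/K$. Each node is a $t$-precedent of at most one node, and $\sum_u\pi_k(u)=n$. Hence
$$\sum_zm_k(z)\le n.\tag{2}$$
The quantities $\pi_k,m_k,y_k,\sigma_k$ depend on the delays only through $t_0,\dots,t_{k-1}$.

Appendices E and F prove the results of Section 5 and can be read independently.

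## B The gather: proof of Lemma 5

Call $u$ a *possible parent* of $v$ if $\mathrm{next}(u,y)=v$ for some symbol $y$. These pairs are known without reading the array, and there are at most $Vwn$ of them.

*Backward search.* To find the $t$-precedents of the nodes at $z$, place those $w$ nodes at depth $0$. For each node $v$ at depth $j<t$, read the cells of its possible parents. Place a parent at depth $j+1$ if it actually moves to $v$ and its cell does not occur on the path from $v$ to $z$. By induction, depth $j$ consists exactly of the $j$-precedents.

*Counting reads.* Count reads with repetition, and consider the searches from all $n$ cells together. For fixed $j$, each node occurs at depth $j$ at most once in all these searches. They therefore make at most $tVwn$ reads in total.

For the same reason, at most $w$ precedents at depth $t$ lie in any one cell. So each cell is the subject of at most $w$ recursive calls for $\pi_k$.

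Let $q_k$ be the average cost of computing $\pi_k(z,\cdot)$. For $t<\ell_k$, the average cost of obtaining $x_z$ and $N_{k,t}(z,\cdot)$ is at most
$$1+tVw+wq_k\le Vw\ell_k+wq_k.\tag{3}$$
In particular, (3) bounds $q_{k+1}$.

We claim that $q_k\le2Vw\ell_k/B$. This holds for $q_0=0$. If it holds for $k$, then $B\ge2w$ shows that (3) is at most $2Vw\ell_k=2Vw\ell_{k+1}/B$. The claim follows, and gives $q_k\le\ell_k/(2K^2)$.

Computing $\sigma_k(z)$ requires all $\ell_k$ values of $t$. Its average cost is at most $2Vw\ell_k^2\le B^{2K}\le n^{1/4}$. ∎

## C The match: proofs of Propositions 6 and 7

### C.1 The scan attains its score

Given $x$ and the delays, the walkers are independent and identically distributed. Their paths do not depend on which cells have already been read.

Charge one unit for each read made in a gather. In addition, charge each cell the cost $c(v)$ of the first walker node $v$ that lies in it, or one unit if no walker visits it. These charges cover the scan's loss, whether or not some cells were read beforehand.

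Each walker starts at a uniform cell. By Lemma 5, the expected charge for gathers is at most
$$\frac{2Kn}{\ell_k}\cdot\frac{\ell_k}{2K^2}=\frac nK.$$

A walker is at node $v$ after $t<\ell_k$ steps with probability $N_{k,t}(v)/n$, and it visits each cell at most once. Fix $z$, and write $m=m_k(z)$ and $y=y_k(z)$. If $m=0$, the charge of $z$ is $1=\sigma_k(z)$.

Otherwise a walker visits $z$ with probability $\ell_km/n$, and its expected cost there, given a visit, is $y/m$. The probability that no walker visits is
$$P_0=\Big(1-\frac{\ell_km}{n}\Big)^R\le e^{-m/a}\le\frac a{m+a}.$$
The expected charge of $z$ is $(1-P_0)\,y/m+P_0$. This is nondecreasing in $P_0$ because $y\le m$. It is therefore at most $(y+a)/(m+a)=\sigma_k(z)$. Summing over $z$ proves Proposition 6. ∎

### C.2 The score tracks the machine

Let $u_1,\dots,u_n$ be the true run of $A$, and let $z_j$ be the cell of $u_j$. Define
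$$\Phi_k=\frac1n\sum_{j=1}^n\log\frac1{\pi_k(u_j)}.$$
Then $\Phi_0=\log w$ and $\Phi_K\ge0$.

*Stage 1: shifting along the run.* Write $t=t_k$, and let $Z(z)$ be the denominator of (1). For $j>t$ we have $u_{j-t}\to_tu_j$, so
$$\pi_{k+1}(u_j)\ge\frac{\pi_k(u_{j-t})\,e^{-\eta c(u_j)}}{Z(z_j)}.$$
For $j\le t$, the prior mass gives $\pi_{k+1}(u_j)\ge\alpha/Z(z_j)$.

The cells $z_j$ enumerate $\mathcal G$, and all costs and all terms of $\Phi_k$ are nonnegative. Hence
$$\Phi_{k+1}\le\Phi_k+\eta L_A(x)+\frac tn\log\frac1\alpha+\frac1n\sum_z\log Z(z).\tag{4}$$
Since $1/\alpha\le B$, the third term on the right is at most $n^{-7/8}(\log n)/(8K)\le1/K$.

*Stage 2: the denominators.* Let $\beta=1-e^{-\eta}$. Convexity gives $e^{-\eta c}\le1-\beta c$ for $c\in[0,1]$. Condition on the earlier delays, and put $M=m_k(z)+a$. By Jensen's inequality,
$$\mathbb E_{t_k}\log Z(z)\le\log\big(M-\beta y_k(z)\big)\le\log M-\frac{\beta y_k(z)}M=\log M+\frac{\beta a}M-\beta\sigma_k(z).$$

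We claim that
$$\log M+\frac{\beta a}{M}\le M-1+8a.$$
If $M\ge1/8$, this follows from $\log M\le M-1$ and $\beta a/M\le8a$. If $M<1/8$, then $a\le M$ shows that the left side is below $1-\log8<-1$, which also suffices.

Averaging over $z$ and using (2),
$$\mathbb E_{t_k}\,\frac1n\sum_z\log Z(z)\le9a-\beta\bar\sigma_k.\tag{5}$$

*Stage 3: summing over levels.* By (4) and (5),
$$\beta\,\mathbb E\bar\sigma_k\le\mathbb E\Phi_k-\mathbb E\Phi_{k+1}+\eta L_A(x)+\frac{10}K.$$
Averaging over $k$ gives
$$\frac\beta K\sum_{k<K}\mathbb E\bar\sigma_k\le\eta L_A(x)+\frac{10+\log w}K=\eta\big(L_A(x)+\eta\big).$$
Finally, $e^\eta\ge1+\eta$ implies $\eta/\beta\le1+\eta$. Since $L_A(x)\le1$ and $\eta\le1$, we have $(1+\eta)(L_A(x)+\eta)\le L_A(x)+3\eta$. This proves Proposition 7. ∎

## D End-to-end guarantees

### D.1 Proof of Theorem 8

We have $\log B=O(\log(Vw\log n))$. If $K<10+\log w$, the claimed regret bound is therefore at least $1$ for a suitable absolute $C$, and there is nothing to prove. Assume otherwise. Pad every machine to width $w$ with unused states.

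The algorithm is as follows.

1. Draw the delays and an independent uniform level $k$.
2. Draw $r=\lceil n^{1/4}\rceil$ independent uniform cells. For each $A\in\mathcal M$, compute the mean $\hat\sigma^A$ of its level-$k$ scores at these cells, predicting arbitrarily at every read.
3. Choose $\hat A$ minimizing $\hat\sigma^A$. Run its spatial induction scan at level $k$, with the same delays and fresh randomness for the walkers.

Let $A^*$ minimize $L_A(x)$. We may assume that $A^*$ scans $x$.

By Lemma 5, step 2 makes at most $|\mathcal M|\,r\,n^{1/4}\le2n^{3/4}$ reads in expectation. Given step 1, each $\hat\sigma^A$ is the mean of $r$ independent variables in $[0,1]$ with expectation $\bar\sigma_k^A$. Hoeffding's maximal inequality gives
$$\mathbb E\max_A\big|\hat\sigma^A-\bar\sigma_k^A\big|\le\sqrt{\frac{\log(2|\mathcal M|)}{2r}}.$$
So $\mathbb E\bar\sigma_k^{\hat A}$ exceeds $\mathbb E\bar\sigma_k^{A^*}$ by at most twice this amount.

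Apply Proposition 6 conditionally on steps 1 and 2, and Proposition 7 to $A^*$. This yields
$$\mathbb EL(x)\le L_{A^*}(x)+3\eta+\frac1K+2n^{-1/4}+n^{-1/8}\sqrt{2\log(2n)}.$$
The last three terms are $O(\eta)$, because $\eta\ge K^{-1/2}\ge(\log n)^{-1/2}$. Substituting $K\ge\log n/(16\log B)$ into the definition of $\eta$ proves the theorem. ∎

### D.2 Proof of Corollary 10

We use the reduction of Weissman et al. (2007). Regard a prediction as a map $\phi$ from channel outputs to estimates, chosen before the cell is read. The rows of $\Pi$ are independent, so a fixed right inverse of $\Pi$ gives a function $\tilde\lambda$ with
$$\sum_y\Pi(\xi,y)\,\tilde\lambda(\phi,y)=\sum_y\Pi(\xi,y)\,\lambda(\phi(y),\xi)\qquad\text{for every input symbol }\xi.$$
Its absolute value is bounded by a constant depending only on $\Pi$.

The output at an unread cell is independent of all earlier reads. Every scandictor therefore has the same expected loss under $\tilde\lambda$ as under the true loss. Rescale $\tilde\lambda$ to $[0,1]$, apply Theorem 8 to each output array, and take expectations over the channel. ∎

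## E Fixed scans: proof of Theorem 11

We build the field from blocks in which a short key determines the direction of time.

*Stage 1: a random rule.* Let $g$ be large, and put
$$H_g=\log_2\binom g{\lfloor pg\rfloor}=(h(p)-o(1))g,\qquad r=\lfloor gH_g\rfloor.$$
A *rule* consists of an ordered partition of $g^2$ positions into $g$ slices of size $g$, together with maps $f_t:\{0,1\}^{(t-1)g}\to\{0,1\}^g$ for $1\le t\le g$. It generates a word $Y$ slice by slice:
$$Y^t=f_t(Y^1,\dots,Y^{t-1})\oplus E^t.$$
The noise vectors $E^t$ are independent and uniform among vectors of weight $\lfloor pg\rfloor$.

Fix a set $S$ of $r$ positions, and draw a uniform rule. Let $S_t$ count the positions of $S$ in the first $t$ slices. It is hypergeometric, with mean at most $tH_g$ and variance at most $g^2/4$. Thus $D=\max_t(S_t-tH_g)_+$ satisfies $\mathbb ED\le g^{3/2}/2$.

Fix the partition, and generate two words with the same maps and independent noise. The noises first differ at slice $t$ with probability at most $2^{-(t-1)H_g}$. In that case every later map is evaluated at two distinct arguments. Over the random maps, the words then agree on $S$ with probability at most $2^{-(r-S_t)}$. The noises agree everywhere with probability $2^{-gH_g}\le2^{-r}$.

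The expected collision probability of $Y_S$ is therefore at most $(g+1)2^{-r+D+g}$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, for large $g$,
$$\mathbb E_{\rm rule}H(Y_S)\ge r-g-\log_2(g+1)-\tfrac12g^{3/2}\ge r-g^{3/2},$$
where entropy is measured in bits.

*Stage 2: one list for all sets.* Draw $2^\kappa$ independent rules, where $\kappa=\lceil3\log_2g\rceil$. The entropies lie in $[0,g^2]$. By Hoeffding's inequality, their average is below $r-2g^{3/2}$ with probability at most $e^{-2g^2}$.

There are at most $2^{g^2}$ sets $S$. We can therefore fix a list such that, when a uniform $\kappa$-bit key selects the rule,
$$H(Y_S\mid\text{key})\ge r-2g^{3/2}\qquad\text{for every }S\text{ of size }r.\tag{6}$$

*Stage 3: the field.* A *block* consists of a uniform key followed by a word from the selected rule. Its length is $b=\kappa+g^2$. Tile $\mathbb Z^d$ by aligned, independent blocks along the last axis, and shift the field by a uniform phase in $\{0,\dots,b-1\}$.

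The result is stationary. It is also ergodic: a shift-invariant event has probability $0$ or $1$ under the independent blocks, and has the same probability for every phase. In a cube of side $W$, incomplete blocks occupy a fraction at most $2b/W$.

*Stage 4: the finite-state scans.* Let $\mathcal M$ contain one machine for each phase. It visits the blocks in snake order, turning when it finds a block wholly outside the cube. In an incomplete block it treats outside positions as zeros.

In each block it reads the key and then the slices in order, predicting slice $t$ by $f_t$. It needs to remember only one block and its directions of travel. With the correct phase, it makes at most $\kappa+pg^2$ errors per complete block. This proves part 1 for large $g$ and then large $W$.

*Stage 5: fixed scans.* Condition on the scan and the phase. In a complete block, let $S$ be the first $r$ positions outside the key that the scan visits. Let $e_1,\dots,e_r$ be the error probabilities there.

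Other blocks are independent of this one, and revealing the key can only help. Fano's inequality, the chain rule and (6) give
$$\sum_j\big(1-h(e_j)\big)\le2g^{3/2}.$$
Since $1-h(e)\ge2(\frac12-e)^2$, Cauchy–Schwarz yields
$$\sum_je_j\ge\frac r2-\sqrt{r\,g^{3/2}}\ge\frac r2-g^{7/4}=\Big(\frac{h(p)}2-o(1)\Big)b.$$
Summing over complete blocks proves part 2. ∎

## F Unbounded memory: proof of Theorem 12

Split the cells into halves $I_1,I_2$ of size $\nu=n/2$. Let $p=1/5$ and $\theta=h(p)$, and fix a small $\varepsilon>0$.

Given $f:\{0,1\}^\nu\to\{0,1\}^\nu$, let $P_1$ be the law under which $x_{I_1}$ is uniform and $x_{I_2}$ is $f(x_{I_1})$ plus independent Bernoulli$(p)$ noise. The first competitor reads $I_1$ and then predicts $I_2$ using $f$. Under $P_1$ it makes $\nu/2+p\nu$ errors in expectation. Define $P_2$ and the second competitor by exchanging the halves. Let $U$ be the uniform law.

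*Stage 1: choosing $f$.* Consider a subcube $Q$ that fixes $i$ cells of $I_1$ and $j$ cells of $I_2$, where
$$i+(1-\theta)j\le(1-\varepsilon)\nu+1.\tag{7}$$
Call a noise pattern on those $j$ cells *typical* if its probability is at most $\tau=2^{-\theta j+\varepsilon\nu/2}$. Then
$$P_1(Q\text{ and typical noise})=2^{-\nu}\sum_\xi Z_\xi.$$
Here $\xi$ ranges over the $2^{\nu-i}$ completions of $x_{I_1}$. The term $Z_\xi$ is the probability of the noise pattern that $Q$ requires given $f(\xi)$, replaced by zero if that pattern is atypical.

For a uniformly random $f$, the $Z_\xi$ are independent, lie in $[0,\tau]$, and have mean at most $2^{-j}$. By (7), $2^{\nu-i-j}/\tau\ge2^{\varepsilon\nu/2-1}$. The Chernoff bound gives
$$P_1(Q\text{ and typical noise})\le(1+1/\nu)\,U(Q),\tag{8}$$
except with probability $\exp(-2^{\varepsilon\nu/2-1}/(3\nu^2))$ over $f$. There are at most $3^{2\nu}$ subcubes. For large $\nu$, fix an $f$ for which (8) holds for every subcube satisfying (7).

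*Stage 2: an uninformative prefix.* It suffices to bound the expected regret of a deterministic learner under $(P_1+P_2)/2$. Let $i_t,j_t$ count its reads in the two halves after $t$ rounds. Let $T_1$ be the first time at which
$$i_t+(1-\theta)j_t\ge(1-\varepsilon)\nu.$$
Its transcripts up to $T_1$ partition the arrays into subcubes satisfying (7).

Under $P_1$, the noise bits are independent Bernoulli$(p)$ variables when listed in the order in which their cells are read. Kolmogorov's maximal inequality shows that the noise read by time $T_1$ is typical with probability $1-O(1/(\varepsilon^2\nu))$. By (8), the laws of the stopped transcript under $P_1$ and $U$ are at total variation distance $o(1)$, uniformly over learners.

*Stage 3: counting errors.* Under $U$, the expected number of errors up to $T_1$ is $\mathbb E_UT_1/2$. Under $P_1$, each later read in $I_2$ errs with conditional probability at least $p$. The learner's expected number of errors under $P_1$ is therefore at least
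$$\mathbb E_U\big[T_1/2+p(\nu-j_{T_1})\big]-o(\nu).$$
Since $T_1=i_{T_1}+j_{T_1}\ge(1-\varepsilon)\nu+\theta j_{T_1}$, this exceeds the first competitor's expected number of errors by at least
$$\gamma\,\mathbb E_Uj_{T_1}-\varepsilon\nu/2-o(\nu).$$

Under $P_2$, the symmetric bound holds with a stopping time $T_2$ and the count $i_{T_2}$. On every array,
$$j_{T_1}+i_{T_2}\ge\min(T_1,T_2)\ge(1-\varepsilon)\nu.$$
Averaging the two bounds and dividing by $2\nu$ gives expected regret at least $\gamma/4-\varepsilon/2-o(1)$. Since $\gamma/4>0.0402$, taking $\varepsilon$ small proves the theorem. ∎
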